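\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\pf}{\noindent\textbf{Proof :} }

\begin{document}

\title{Globally Attainable Regimes of Concurrent Synchronization \\
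in Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In concurrent synchronization, the elements of a network agree within
  groups while the groups remain different. We determine which such
  regimes can be globally stable, for strongly connected networks whose
  smooth element dynamics, of any finite dimension, may be chosen
  freely. A regime can attract every trajectory, without its groups
  being forced to merge, if and only if no other regime has an
  isomorphic quotient network. For dissipative autonomous dynamics,
  convergence can be globally exponential, with the groups staying apart
  from almost every initial condition, if and only if a stronger
  condition holds. This condition compares irreducible blocks of the
  connection matrices. When it fails, we identify the finest pattern
  that can be obtained instead. Linear diffusive couplings suffice for
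  all the constructions. Examples show that the two conditions differ,
  that a regime can be excluded in a network with no symmetry, and that
  some attainable regimes escape the constant-metric contraction test
  whatever the dynamics.
\end{abstract}


\section{Introduction}

A network is concurrently synchronized when it splits into groups of
elements with a common state. The partitions for which the architecture
makes this regime flow-invariant are the \emph{balanced} ones, in which
elements of a group receive equivalent inputs~\cite{SGP,GST}. Locally
there is no further restriction, since every balanced partition is the
pattern of a stable equilibrium for suitable dynamics~\cite{GST,GS}.

Pham and Slotine~\cite{PS} study \emph{global} stability. They show that
all trajectories converge exponentially to the synchronization subspace
if the projected Jacobian $\bfV\bfJ\bfV^\top$ is uniformly negative
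definite. They also note that the condition weakens as the subspace
grows, which suggests that a regime with several groups is easier to
obtain than complete synchrony. However, complete synchrony lies inside
every synchronization subspace. The forces that bring each group
together may also merge the groups, and then the intended regime is
never seen. This leads to our question: \emph{on a given network, which
regimes can attract every trajectory and still keep their groups apart?}

Earlier work mostly starts from given dynamics. Sufficient conditions
for global convergence are found in~\cite{BBH,PSN,PS,LLC,RS,ADDL}, and
local stability is analyzed by block decomposition of the variational
equation in~\cite{Pecora,Sorrentino,Lodi}. We know of no necessary and
sufficient condition on the architecture. We give two, for strongly
connected networks and smooth dynamics of unrestricted finite dimension :
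\begin{itemize}
\item Global convergence is compatible with distinct groups exactly when
  the partition is determined by its quotient network
  (theorem~\ref{th:unamb}). One can then have either exponential
  convergence, or distinct groups from almost every initial condition.
\item Among dissipative autonomous systems, one can have both at once
  exactly when no strictly coarser partition is a \emph{trap}, a notion
  of linear algebra defined in section~\ref{sec:traps}
  (corollary~\ref{co:main}).
\item Whatever is possible in these two statements is possible with
  linear diffusive couplings. The elements are designed for the purpose,
  and their dimension may be large.
\end{itemize}

The two obstructions come from known mechanisms. One is the lifting of
solutions from a quotient network~\cite{GST,DL,NRS}. The other is the
repetition of blocks in the variational equation, whose effect on
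bifurcations is studied in~\cite{ADGL}. The main work is to show that
there is no other obstruction. This is a smooth, continuous-time relative
of self-stabilization in anonymous networks~\cite{BV2}.

Section 2 shows that diffusive couplings can reproduce dynamics
involving many rounds of communication. Section 3 proves the first
characterization and shows that traps attract. Section 4 builds a
hierarchy which separates the groups as far as the traps allow.
Section 5 discusses examples.


\section{Basic Tools}

\subsection{Networks, regimes and quotients}

A network $\sN$ has $n\ge2$ elements and finitely many types $\tau$ of
connections. Entry $(i,j)$ of the nonnegative integer matrix $\bfA_\tau$
counts the connections of type $\tau$ from $j$ to $i$. Loops are allowed.
\emph{Throughout, $\sN$ is strongly connected.} A state is an
$n\times d$ matrix $\bfx$ whose row $\bfx_i$ is the state of element $i$.

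Let $\nu(i)$ list the numbers of inputs of each type received by $i$. A
system is \emph{admissible}~\cite{GST} if
\[
\dot\bfx_i=f_{\nu(i)}(\bfx_i\,;\ \text{states of the inputs of } i),
\]
where each $f_\nu$ is $C^\infty$, independent of time, and symmetric in
inputs of the same type. Elements of different kinds can be marked by
loops of different types. An admissible system is \emph{diffusive} if it
has the form
\begin{equation}\label{eq:diff}
\dot\bfx_i=g_{\nu(i)}(\bfx_i)+\sum_{\tau,j}\bfA_\tau(i,j)\,
\bfK_\tau(\bfx_j-\bfx_i),
\end{equation}
where the constant gains $\bfK_\tau$ have positive definite symmetric
parts.

For a partition $P$ into $q$ groups, let $\Delta_P\subset\R^n$ consist
of the vectors constant on each group. These spaces are exactly the
subalgebras of $\R^n$, for the entrywise product, that contain $\ones$.
The partition is \emph{balanced} if all $\bfA_\tau$ preserve $\Delta_P$.
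Let $\sM_P$ be the space of states, for any $d$, with columns in
$\Delta_P$. Let $\bfV$ have orthonormal rows and kernel $\Delta_P$, so
that $\|\bfV\bfx\|$ is the distance to $\sM_P$. The \emph{pattern} of a
state is the partition defined by equality of its rows.

A system \emph{converges globally} to $\sM_P$ if every solution exists
for $t\ge0$ and $\bfV\bfx(t)\to0$. It converges \emph{globally
exponentially} if moreover, for some $\lambda>0$,
\begin{equation}\label{eq:ges}
\|\bfV\bfx(t)\|\le Ce^{-\lambda t}\|\bfV\bfx(0)\|,
\end{equation}
with $C$ uniform on each bounded set of initial states. It is
\emph{dissipative} if solutions exist for $t\ge0$ and one bounded set
absorbs every bounded set in finite time. Two groups \emph{merge} along a
trajectory converging to $\sM_P$ if the difference of their states tends
to zero.

Let $P$ be balanced, and let $\Phi$ be the $n\times q$ matrix whose
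columns are the indicators of the groups. The \emph{quotient} $\sN/P$ is
the strongly connected network defined by
$\bfA_\tau\Phi=\Phi\bfA'_\tau$. A \emph{fibration}~\cite{BV1}
$\sN\to\sN/P$ is any map $\psi$ from elements to groups whose matrix
$\Psi$, with $(\Psi\bfy)_i=\bfy_{\psi(i)}$, satisfies
$\bfA_\tau\Psi=\Psi\bfA'_\tau$ for all $\tau$. It is onto, because its
image is closed under taking inputs. An admissible system defines a
system on $\sN/P$ with the same $f_\nu$. Substitution shows that if
$\bfy(t)$ solves the latter, then $\Psi\bfy(t)$ solves the
former~\cite{GST,DL}.

We call $P$ \emph{unambiguous} if every fibration $\sN\to\sN/P$ is
constant on the groups of $P$. Such a fibration is the canonical one
followed by an automorphism of $\sN/P$. Equivalently, no other balanced
partition has a quotient isomorphic to $\sN/P$.

\medskip
\textbf{Remark :} Section 3.2 of \cite{PS} relaxes input-equivalence by
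ignoring diffusive connections within a group. That setting is included
here. For each diffusive type, add loops until all elements have equally
many inputs of that type. The loops do not change the dynamics, and the
relaxed condition becomes ordinary balance.

\subsection{Maps that a network can compute}

Call a map $\R^{n\times d}\to\R^n$ \emph{computable} if it is obtained
from the columns of $\bfx$ by finitely many operations of two kinds :
\begin{itemize}
\item applying one smooth function, possibly constant, to each row of a
  list of columns already obtained,
\item multiplying such a column by some $\bfA_\tau$.
\end{itemize}
This is a smooth form of message passing~\cite{Gilmer}. A matrix-valued
map is computable if its columns are, and a scalar $h$ is computable if
$h\ones$ is. The formula for a computable map $u$ also defines a map $u'$
on any quotient, and by induction
\begin{equation}\label{eq:natural}
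u(\Psi\bfy)=\Psi u'(\bfy)\qquad\text{for every fibration }\Psi .
\end{equation}
In particular $u(\sM_P)\subset\sM_P$ for balanced $P$. By the chain rule,
the derivative of a computable map along a computable vector field is
computable.

The Laplacian $\bfL=\sum_\tau(\mathrm{diag}(\bfA_\tau\ones)-\bfA_\tau)$
has a simple eigenvalue $0$, with a positive left eigenvector $\pi$ of
sum $1$. The spectral projector $\ones\pi^\top$ is a polynomial in
$\bfL$. Hence \emph{the average $\pi^\top u$ of a computable column is
computable}, as in finite-time consensus~\cite{SH}. We write
$\Pi=\mathrm{diag}(\pi)$.

Let $\mathcal R$ be the algebra of computable columns obtained by using
only polynomial functions in the first operation.

\begin{lemma}[Finite generation]\label{le:gen}
  The algebra $\mathcal R$ is finitely generated. If
  $\zeta=(\zeta^1,\dots,\zeta^{d'})$ is any list of generators, every
  computable column has the form $u_i(\bfx)=g(\zeta_i(\bfx))$, with one
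  function $g\in C^\infty(\R^{d'})$ for all $i$.
\end{lemma}

\pf The first part follows Hilbert's argument for rings of invariants.
The averages $s_{ak}=\sum_i\pi_ix_{ia}^k$, for $a\le d$ and
$1\le k\le n$, satisfy $s_{ak}\ones\in\mathcal R$. Their only common
complex zero is $\bfx=0$. Indeed, collect the equal nonzero entries of a
column; by Vandermonde's determinant, the weights $\pi_i$ in each
collection would sum to zero. By the Nullstellensatz, the ideal of the
$s_{ak}$ contains all monomials of large degree. Induction on the degree
shows that $\R[\bfx]$ is a finite module over the Noetherian ring
$\R[s_{ak}]$. So is the submodule $\mathcal R\subset\R[\bfx]^n$. Its
module generators and the $s_{ak}\ones$ generate it as an algebra.

The maps $g(\zeta)$ include the columns of $\bfx$ and are closed under
the first operation. For the second we use Schwarz's
theorem~\cite{Schwarz} : a smooth function invariant under a compact
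linear group is a smooth function of any finite set of generators of the
invariant polynomials. For permutations of $k$ vectors $y_1,\dots,y_k$,
finitely many power sums $\sum_ly_l^\alpha$, with $\alpha$ a multi-index,
are such generators~\cite{Weyl}. Thus $\sum_lg(y_l)$ is a smooth function
of them. At an element $i$ with $k$ inputs of type $\tau$, this expresses
$(\bfA_\tau g(\zeta))_i$ as a smooth function, depending only on $k$, of
the numbers $(\bfA_\tau\zeta^\alpha)_i$. These numbers and
$k=(\bfA_\tau\ones)_i$ are fixed polynomials in $\zeta_i$. Interpolation
over the finitely many values of $k$ gives a single function.\ $\Box$

\medskip
The next lemma lets the elements check together that their states label
the network consistently.

\begin{lemma}[Recognition]\label{le:rec}
  Let $R$ be balanced with $q$ groups, let $\bfa\in\R^{q\times d}$ have
  distinct rows, and let $\epsilon>0$. There are a computable
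  $n\times q$ matrix $\chi(\bfx)$ and a computable scalar
  $h(\bfx)\in[0,1]$ such that
  \begin{enumerate}
  \item $h=1$ and $\chi=\Psi$ near $\Psi\bfa$, for every fibration
    $\Psi:\sN\to\sN/R$,
  \item wherever $h(\bfx)\ne0$, $\chi(\bfx)$ is such a fibration, and
    every row of $\bfx-\chi(\bfx)\bfa$ has norm less than $\epsilon$.
  \end{enumerate}
\end{lemma}

\pf Shrink $\epsilon$ so that the closed $\epsilon$-balls around the
$\bfa_c$ are disjoint. Put $\chi(\bfx)_{ic}=\chi_c(\bfx_i)$, where
$\chi_c$ is smooth, equals $1$ on ball $c$ and vanishes on the others.
Let $\theta\ge0$ be smooth, zero at the centers and at least $1$ outside
the open balls. Set
\[
u_i=\theta(\bfx_i)+\sum_\tau\|(\bfA_\tau\chi-\chi\bfA'_\tau)_i\|^2,
\qquad h=h_0(\pi^\top u),
\]
where $h_0:\R\to[0,1]$ is smooth, equals $1$ near $0$ and vanishes on
$[\min_i\pi_i,\infty)$. The first property is clear. If $h\ne0$, all
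$u_i<1$. Then every $\bfx_i$ lies in a ball, and the integer matrices
$\bfA_\tau\chi-\chi\bfA'_\tau$ vanish.\ $\Box$

\subsection{From computable dynamics to diffusive couplings}

Call $\beta:\R^{n\times d}\to\R^{n\times d}$ \emph{tame} if it is
computable and bounded, with bounded first and second derivatives. We
shall design auxiliary systems
\begin{equation}\label{eq:aux}
\dot\bfx=F(\bfx)=-\bfx+\beta(\bfx),\qquad\beta\text{ tame},
\end{equation}
with flow $\varphi_t$. If $\beta$ takes its values in $\sM_P$, then
$\bfV\varphi_t(\bfx)=e^{-t}\bfV\bfx$, and the test of~\cite{PS} holds
with projected Jacobian $-\bfI$.

System (\ref{eq:aux}) is usually not admissible, since it uses distant
elements. Approximating it would not suffice, because one of our designs
has degenerate equilibria. We reproduce it exactly on an attracting
manifold, by giving each element an internal model of what it needs to
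know (compare~\cite{WSA}).

\begin{theorem}[Realization]\label{th:real}
  For every tame $\beta$ there are a dissipative diffusive system, with
  flow $\sigma_t$ on some $\R^{n\times d'}$, a smooth map
  $\zeta:\R^{n\times d}\to\R^{n\times d'}$ and a $C^1$ submersion
  $\vartheta:\R^{n\times d'}\to\R^{n\times d}$ such that
  \begin{enumerate}
  \item for every balanced $P$, both maps send $\sM_P$ into $\sM_P$, and
    $\zeta$ sends states of pattern $P$ to states of pattern $P$,
  \item $w_t=\sigma_t-\zeta\circ\varphi_t\circ\vartheta$ and its
    Jacobian are $O(e^{-t})$, uniformly on bounded sets,
  \item if $F(\bfx^*)=0$, then $\zeta(\bfx^*)$ is an equilibrium and
    $\vartheta(\zeta(\bfx^*))=\bfx^*$.
  \end{enumerate}
\end{theorem}

\pf \emph{The system.} Enlarge a list of generators of $\mathcal R$ by
all intermediate results. We obtain a list $\zeta$ which starts with the
columns of $\bfx$, followed by those of the $\bfA_\tau\bfx$. Each
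$\zeta^k$ with $k>d$ is defined either as $\bfA_\tau\zeta^l$ with $l<k$,
or as a polynomial $p_k(\zeta^1,\dots,\zeta^{k-1})$. By
lemma~\ref{le:gen} there are smooth functions $b$ and $G_k$, applied row
by row, with
\[
\beta=b(\zeta),\qquad
\frac{\partial\zeta^k}{\partial\bfx}F+\bfL\zeta^k=G_k(\zeta)\quad(k>d).
\]
Since $\beta$ is bounded, we may choose $b$ bounded, say
$\|b(\bfz)\|\le B$ for all $\bfz\in\R^{n\times d'}$. Multiply $b$, the
$G_k$ and the $p_k$ by compactly supported cutoffs with values in
$[0,1]$, which leave their values at $\zeta(\bfx)$ unchanged for
$\|\bfx\|\le B+2$.

For a state $\bfz$, let $\bfx$ denote its first $d$ columns and
$\bfz^{[\tau]}$ the columns assigned to $\bfA_\tau\bfx$. For $k>d$ define
the error $\eta^k$ as $\bfz^k-\bfA_\tau\bfz^l$ or
$\bfz^k-p_k(\bfz^1,\dots,\bfz^{k-1})$, according to the definition of
$\zeta^k$. Consider, with $\kappa$ large,
\begin{equation}\label{eq:real}
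\dot\bfx=-\bfx+b(\bfz)+\sum_\tau(\bfA_\tau\bfx-\bfz^{[\tau]}),\qquad
\dot\bfz^k=G_k(\bfz)-\bfL\bfz^k-\kappa\eta^k .
\end{equation}
This globally Lipschitz system has the form (\ref{eq:diff}), with each
$\bfK_\tau-\bfI$ strictly lower triangular. Once $\kappa$ is fixed,
rescaling the columns makes $\bfK_\tau$ as close to $\bfI$ as we wish.
The rescaling affects none of the assertions, so we work with
(\ref{eq:real}).

\emph{Dissipativity.} The triangular map $\bfz\mapsto(\bfx,\eta)$ is a
diffeomorphism. It and its inverse have bounded first and second
derivatives. In these coordinates
\[
\dot\bfx=F(\bfx)+r(\bfx,\eta),\qquad
\dot\eta=s(\bfx,\eta)-\kappa\bfW(\bfx,\eta)\eta ,
\]
where $r,s,\bfW$ do not depend on $\kappa$, and $\bfW$ is bounded and
block lower triangular with identity diagonal. Weighting the columns of
$\eta$ suitably, we may assume
$\langle\xi,\bfW\xi\rangle\ge\|\xi\|^2/2$. For $\|\bfx\|\le B+2$, the
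equation $\eta=0$ means $\bfz=\zeta(\bfx)$, and there the right-hand side
of (\ref{eq:real}) is $(\partial\zeta/\partial\bfx)F$. Hence
\begin{equation}\label{eq:vanish}
r(\bfx,0)=0,\qquad s(\bfx,0)=0\qquad\text{for }\|\bfx\|\le B+2 .
\end{equation}
Choose $\ell\ge1$, independent of $\kappa$, which bounds the first two
derivatives of $F$ everywhere and those of $r,s,\bfW$ on
$\{\|\bfx\|\le B+2,\ \|\eta\|\le1\}$, and for which, everywhere,
\[
\tfrac{d}{dt}\|\bfx\|\le-\|\bfx\|+B+\ell\|\eta\|,\qquad
\tfrac{d}{dt}\|\eta\|\le\ell(1+\|\bfx\|+\|\eta\|)-\tfrac\kappa2\|\eta\| .
\]
For large $\kappa$ the associated cooperative linear system is stable,
and its equilibrium tends to $(B,0)$ as $\kappa\to\infty$. Thus, for
large $\kappa$, the set $U=\{\|\bfx\|<B+2,\ \|\eta\|<1/\ell\}$ absorbs
every bounded set. The same inequalities show that it is forward
invariant.

\emph{Asymptotic phase.} We use the classical rate
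argument~\cite{Fenichel}. By (\ref{eq:vanish}), the norms of $r$, $s$,
$\partial r/\partial\bfx$ and $\partial s/\partial\bfx$ are at most
$\ell\|\eta\|$ on $U$. For trajectories starting in $U$ this gives
$\|\eta(t)\|\le e^{-\mu t}$, where $\mu=\kappa/2-\ell$. A virtual
displacement of size $\delta=\|\delta\bfx\|+\|\delta\eta\|$ obeys
\[
\tfrac{d}{dt}\|\delta\bfx\|\le2\ell\delta,\qquad
\tfrac{d}{dt}\|\delta\eta\|\le-\mu\|\delta\eta\|
+(1+\kappa)\ell e^{-\mu t}\delta .
\]
Gronwall's lemma yields $\delta=O(e^{2\ell t})$, and then
$\|\delta\eta\|=O(e^{(2\ell-\mu)t})$. Put
$\vartheta_t(\bfz)=\varphi_{-t}(\bfx(t))$, so that
\[
\frac{d\vartheta_t}{dt}=
\frac{\partial\varphi_{-t}}{\partial\bfx}(\bfx(t))\;r(\bfx(t),\eta(t)).
\]
The first and second derivatives of $\varphi_{\pm t}$ are bounded by
$e^{\ell t}$ and $e^{2\ell t}$. So the right-hand side is
$O(e^{(4\ell-\mu)t})$ in $C^1(U)$. Take $\mu\ge7\ell+1$. Then
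$\vartheta_t$ converges at this rate to a $C^1$ map $\vartheta$, and
$\bfx(t)-\varphi_t\circ\vartheta$ is $O(e^{(6\ell-\mu)t})$ in $C^1(U)$.
After a uniform time $\|\varphi_t\circ\vartheta\|<B+2$, so
$\zeta\circ\varphi_t\circ\vartheta$ has coordinates
$(\varphi_t\circ\vartheta,0)$. Returning to the coordinates $\bfz$ costs
at most another factor $e^{\ell t}$. This proves assertion 2 on $U$.

Since $U$ is absorbing, $\vartheta=\lim\vartheta_t$ exists everywhere and
satisfies $\vartheta\circ\sigma_t=\varphi_t\circ\vartheta$. Assertion 2
extends to all bounded sets. For $\|\bfx\|<B+2$ we have
$\sigma_t(\zeta(\bfx))=\zeta(\varphi_t(\bfx))$, hence
$\vartheta(\zeta(\bfx))=\bfx$. This gives assertion 3. It also shows that
$\vartheta$ is a submersion near $\zeta(\{\|\bfx\|\le B\})$. Every
trajectory approaches this compact set, so $\vartheta$ is a submersion
everywhere. Finally, $\zeta$ and both flows preserve $\sM_P$, and
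$\zeta(\bfx)$ contains the columns of $\bfx$. This gives assertion
1.\ $\Box$

\begin{coro}\label{co:transfer}
  Let $P$ be balanced. Each of the following properties passes from
  (\ref{eq:aux}) to its realization : global convergence to $\sM_P$;
  global exponential convergence to $\sM_P$; existence of an
  exponentially stable equilibrium of pattern $P$; convergence of almost
  every trajectory to an equilibrium of pattern $P$.
\end{coro}

\pf The maps $\zeta,\vartheta,w_t$ preserve $\sM_P$, and forward orbits
of bounded sets under $\varphi_t$ are bounded. Comparing each point with
its projection on $\sM_P$, we get on bounded sets
\[
\|\bfV\sigma_t(\bfz)\|\le C\|\bfV\varphi_t(\vartheta(\bfz))\|
+Ce^{-t}\|\bfV\bfz\|,\qquad \|\bfV\vartheta(\bfz)\|\le C\|\bfV\bfz\| .
\]
This proves the first two claims. The third follows in the same way from
$w_t(\zeta(\bfx^*))=0$. The fourth holds because the preimage of a null
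set under a $C^1$ submersion is null.\ $\Box$


\section{Main discussion}

\subsection{Global convergence and unambiguous regimes}

\begin{theorem}\label{th:unamb}
  For a balanced partition $P$ of a strongly connected network, the
  following are equivalent.
  \begin{itemize}
  \item[(a)] $P$ is unambiguous.
  \item[(b)] Some admissible system converges globally to $\sM_P$ and has
    a trajectory in $\sM_P$ along which no two groups merge.
  \item[(c)] Some dissipative diffusive system converges globally
    exponentially to $\sM_P$ and has an exponentially stable equilibrium
    of pattern $P$.
  \item[(d)] Some dissipative diffusive system converges globally to
    $\sM_P$, and almost every one of its trajectories tends to an
    equilibrium of pattern $P$.
  \end{itemize}
\end{theorem}

\pf Each of (c) and (d) implies (b).

\emph{(b) implies (a).} Write the given trajectory as $\Phi\bfy(t)$. For
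any fibration $\Psi$, the trajectory $\Psi\bfy(t)$ converges to $\sM_P$.
So $\bfy_{\psi(i)}-\bfy_{\psi(j)}\to0$ whenever $i$ and $j$ are in one
group, which forces $\psi(i)=\psi(j)$.

\emph{(a) implies (c).} Choose $\bfa$ with distinct rows, apply
lemma~\ref{le:rec}, and put
\begin{equation}\label{eq:bump}
\beta(\bfx)=h(\bfx)\chi(\bfx)\bfa .
\end{equation}
This map has compact support, and by (a) its values lie in $\sM_P$. Near
$\Phi\bfa$, system (\ref{eq:aux}) reads $\dot\bfx=\Phi\bfa-\bfx$. Apply
corollary~\ref{co:transfer}.

\emph{(a) implies (d).} Take $d=2$, the inner product
$\langle\bfx,\bfy\rangle=\sum_i\pi_i\,\bfx_i\cdot\bfy_i$, and its norm
$\rho$. Choose $\bfa$ with distinct rows and $\rho(\Phi\bfa)=1$. Call the
finitely many states $\Psi\bfa$ \emph{targets}. They have pattern $P$ by
(a), and norm $1$ by (\ref{eq:natural}) applied to $\rho^2\ones$. Each
target $\bfp$ lies in the open convex cone
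\[
\Gamma_{\bfp}=\{\bfx:\langle\bfx,\bfp\rangle>\langle\bfx,\bfp'\rangle
\text{ for every other target }\bfp'\}.
\]
These cones are disjoint and cover almost every state. Automorphisms of
$\sN$ preserve $\pi$, and permute the targets and their cones.

Say that a computable map is \emph{aligned} if it equals $w(\bfx)\bfp$,
with $w\ge0$, on each $\Gamma_{\bfp}$, and vanishes elsewhere. For small
$\epsilon$, the map (\ref{eq:bump}) is aligned and nonzero at the
targets. Next let $\bfy\in\Gamma_{\bfp}$ have distinct rows. Apply
lemma~\ref{le:rec} to the partition into singletons, with $\bfy$ in place
of $\bfa$. The fibrations are then the automorphisms of $\sN$. So, for
small $\epsilon$, the map $h(\bfx)\chi(\bfx)\bfp$ is aligned and nonzero
near $\bfy$. Countably many such neighborhoods cover all these points
$\bfy$.

Write the corresponding maps, together with (\ref{eq:bump}), as
$g_j(\zeta)$ by lemma~\ref{le:gen}. Choose $c_j>0$ so that
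$g=\sum c_jg_j$ converges with all derivatives on compact sets. Then
$b=g(\zeta)$ is aligned. Its coefficient $w=\rho(b)$ is continuous, and
is positive at the targets and at all points of the cones with distinct
rows.

Let $m$ be smooth, zero on $(-\infty,0]$, positive elsewhere, and equal
to $1$ on $[1,\infty)$. Define
\[
F(\bfx)=m(\rho^2)\,\bigl(-\bfx+b(\bfx/\rho)\bigr),\qquad F(0)=0 .
\]
To see that $F$ is computable, note that $\mathcal R$ is graded, so we
may take each $\zeta^k$ homogeneous, of degree $n_k$. Only the values of
$b$ on the unit sphere matter, so we may cut $g$ off to have compact
support. The function $(s,z)\mapsto m(s)\,g((s^{-n_k/2}z^k)_k)$, extended
by zero for $s\le0$, is then smooth, because $m$ is flat at $0$.
Evaluating it at $(\rho^2,\zeta_i)$ gives the second term of $F$. For
$\rho\ge1$, the map $F+\bfx$ is homogeneous of degree zero. Hence it is
tame.

Since $b$ has values in $\sM_P$, we have
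$\frac{d}{dt}\bfV\bfx=-m(\rho^2)\bfV\bfx$. If $\int m(\rho^2)\,dt$
diverges, then $\bfV\bfx\to0$. Otherwise $\liminf\rho=0$, and the
nonincreasing quantity $\|\bfV\bfx\|$ again tends to zero.

For almost every $\bfx^0\in\Gamma_{\bfp}$, all points of the ray
$\bfx^0+\gamma\bfp$, $\gamma\ge0$, have distinct rows. Indeed a
coincidence requires $\bfx^0_i-\bfx^0_j\in\R(\bfp_i-\bfp_j)$, a null
condition in the plane. The ray stays in $\Gamma_{\bfp}$. Its normalized
points $\bfu(\gamma)$ tend to $\bfp$, so $w(\bfu(\gamma))$ is bounded
above and below by positive constants. The solution of
$d\bfx/ds=-\bfx+b(\bfx/\rho)$ from $\bfx^0$ is
\[
\bfx=e^{-s}(\bfx^0+\gamma\bfp),\qquad
\frac{d\gamma}{ds}=e^sw(\bfu(\gamma)),\qquad\gamma(0)=0 .
\]
Thus $\gamma\to\infty$ and $\bfx\to w(\bfp)\bfp$, an equilibrium of
pattern $P$. This orbit stays away from $0$, so the factor $m(\rho^2)$
does not change its limit. Apply corollary~\ref{co:transfer}.\ $\Box$

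\subsection{Exponential convergence and traps}\label{sec:traps}

Properties (c) and (d) cannot always be obtained in the same system. An
exponential rate constrains the linearized dynamics, and the same linear
equations may govern differences within groups and differences between
groups.

Let $R$ be a balanced partition coarser than or equal to $P$, so that
$\Delta_R\subset\Delta_P$. Let $\bfD_c$ be the diagonal indicator matrix
of the group $c$ of $R$. Let $\mathfrak A_R$ be the free associative real
algebra with unit on symbols $a_\tau$ and $e_c$. It acts on $\R^n$
through the $\bfA_\tau$ and $\bfD_c$, and both $\Delta_R$ and $\Delta_P$
are submodules. The \emph{factors} of a finite-dimensional module are its
composition factors, that is, the irreducible diagonal blocks in a
simultaneous block triangular form of the generators.

An automorphism $\alpha$ of $\sN/R$ acts on $\mathfrak A_R$ by fixing the
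$a_\tau$ and sending $e_c$ to $e_{\alpha(c)}$. Composing with this action
turns a module $U$ into its \emph{twist} $U^\alpha$. We say that
\begin{quote}
  $R$ is a \emph{trap} for $P$ if every factor of $\Delta_P/\Delta_R$ is
  isomorphic to a twist of a factor of $\R^n/\Delta_P$.
\end{quote}
The identity counts as a twist, and $P$ is always a trap for itself.

\begin{theorem}\label{th:trap}
  If a dissipative admissible system converges globally exponentially to
  $\sM_P$, and $R$ is a trap for $P$, then all trajectories starting in
  some open neighborhood of $\sM_R$ converge to $\sM_R$.
\end{theorem}

\pf Let $\Phi$ now refer to $R$. The system on $\sN/R$ is dissipative.
Choose a closed ball $\mathcal B$ around $0$ in its state space whose
interior contains a compact absorbing set. The closure $\mathcal B^+$ of
the forward orbit of $\mathcal B$ is compact, forward invariant, and
invariant under automorphisms.

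At a state $\Phi\bfy$, inputs of one type coming from one group are
equal. By symmetry of $f_\nu$, so are the partial derivatives with
respect to them. The Jacobian of the full system is therefore
\[
\sum_c\bfD_c\otimes\bfF_c(\bfy)+
\sum_{\tau,c,c'}\bfD_c\bfA_\tau\bfD_{c'}\otimes\bfF_{\tau cc'}(\bfy).
\]
Here $\bfF_c$ is the derivative with respect to the element's own state,
and $\bfF_{\tau cc'}$ is the derivative with respect to one input of type
$\tau$ from group $c'$ (zero if there is none). The same expression
defines an operator $\bfJ_U(\bfy)$ on $U\otimes\R^d$ for any module $U$.
Call $U$ \emph{stable} if $\dot\xi=\bfJ_U(\bfy(t))\xi$ is exponentially
stable, uniformly over the trajectories $\bfy(t)$ in $\mathcal B^+$.

Differentiating (\ref{eq:ges}) at points of $\Phi\mathcal B^+$ shows that
$\R^n/\Delta_P$ is stable. Submodules and quotients of stable modules are
stable. Conversely, a module with stable factors is stable, since its
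equation is a hierarchy of uniformly exponentially stable systems with
bounded couplings. Twists of stable modules are stable too : the map
$\bfy\mapsto\bfy^\alpha$, with $\bfy^\alpha_c=\bfy_{\alpha(c)}$, permutes
the trajectories in $\mathcal B^+$, and
$\bfJ_{U^\alpha}(\bfy^\alpha)=\bfJ_U(\bfy)$. As $R$ is a trap,
$\R^n/\Delta_R$ is stable.

Choose $T$ so that the time-$T$ map sends $\mathcal B$ into its interior,
and its derivative transverse to $\sM_R$ has norm at most $1/4$ on
$\Phi\mathcal B$. For small $\epsilon$, it sends the tube
\[
\{\Phi\bfy+\xi:\ \bfy\in\mathcal B,\ \xi\perp\sM_R,\ \|\xi\|\le\epsilon\}
\]
into itself and at least halves $\|\xi\|$. Hence trajectories entering
the tube converge to $\sM_R$. Every trajectory in $\sM_R$ enters its
interior, and so do all nearby ones.\ $\Box$


\section{Separating the groups through a hierarchy}

We now show that traps are the only obstruction. Each layer of the
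hierarchy below uses the groups already formed to amplify modes which
split them further, without ever splitting a group of $P$.

\begin{theorem}\label{th:hier}
  Every balanced partition $P$ of a strongly connected network has a
  coarsest trap $\widehat P$. There is a dissipative diffusive system
  which converges globally exponentially to $\sM_P$, and in which almost
  every trajectory tends to an equilibrium of pattern $\widehat P$.
\end{theorem}

\pf Call a balanced $R$ with $\Delta_R\subset\Delta_P$ \emph{reached} if
there are a tame $\beta$ with values in $\sM_R$, and a compact set
$\mathcal C$ of equilibria of (\ref{eq:aux}) of pattern $R$, such that
almost every trajectory tends to a point of $\mathcal C$.

The smallest subalgebra of $\R^n$ containing $\ones$ and preserved by the
$\bfA_\tau$ is $\Delta_{R_0}$, where $R_0$ is the coarsest balanced
partition. Its vectors are computable constants. Taking for $\beta$ one
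of them with pattern $R_0$ shows that $R_0$ is reached.

Suppose that $R$ is reached and is not a trap. We shall reach a strictly
finer partition. Note first that $R$ is unambiguous. Indeed, if
$\Phi\bfa\in\mathcal C$, then (\ref{eq:natural}) gives
$\Psi\bfa=\beta(\Psi\bfa)\in\sM_R$ for every fibration $\Psi$, and $\bfa$
has distinct rows.

\emph{Selecting the modes.} Let $\mathcal S$ be the finite set of
isomorphism classes of twists of factors of $\R^n$. Let
$\mathcal S_0\subset\mathcal S$ consist of the twists of factors of
$\R^n/\Delta_P$. Nonisomorphic finite-dimensional simple modules have
distinct maximal two-sided ideals as annihilators. By the Chinese
remainder theorem, some element of $\mathfrak A_R$ acts as $0$ on
$\mathcal S_0$ and as $1$ on $\mathcal S\setminus\mathcal S_0$. Both sets
are closed under twists, so we may average this element over the
automorphisms of $\sN/R$. Its matrix on $\R^n$ has all eigenvalues in
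$\{0,1\}$. Let $\bfE$ be the spectral projector for $1$. It is a
polynomial in that matrix, so it too represents an invariant element
$\varepsilon\in\mathfrak A_R$. It induces zero on $\R^n/\Delta_P$. It
does not induce zero on $\Delta_P/\Delta_R$, because $R$ is not a trap.
Thus
\[
\mathrm{range}\,\bfE\subset\Delta_P,\qquad
\mathrm{range}\,\bfE\not\subset\Delta_R .
\]
Let $\Delta_{R'}$ be the smallest subalgebra that contains $\Delta_R$ and
$\mathrm{range}\,\bfE$ and is preserved by the $\bfA_\tau$. Then $R'$ is
balanced, and $\Delta_R\subsetneq\Delta_{R'}\subset\Delta_P$.

\emph{Computing with them.} Let $k$ be the rank of $\bfE$. For
$\bfZ\in\R^{n\times k}$ put
\[
\omega(\bfZ)=2\bfZ(\bfI+\bfZ^\top\Pi\bfZ)^{-1}.
\]
This map is computable, since the entries of $\bfZ^\top\Pi\bfZ$ are
averages. It is bounded with all its derivatives. Indeed, with
$\bfZ_1=\Pi^{1/2}\bfZ$, the matrix $\frac12\Pi^{1/2}\omega(\bfZ)$ is a
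block of the inverse of
$\bigl(\begin{smallmatrix}\bfI&-\bfZ_1\\ \bfZ_1^\top&\bfI\end{smallmatrix}\bigr)$,
and this inverse has norm at most $1$.

By compactness, lemma~\ref{le:rec} provides finitely many pairs
$(h_j,\chi_j)$ with $H=\sum h_j\ge1$ near $\mathcal C$. In $\varepsilon$,
substitute $\bfA_\tau$ for $a_\tau$, and the diagonal matrix formed from
column $c$ of $\chi_j(\bfx)$ for $e_c$. This gives a matrix
$\bfE_j(\bfx)$ such that $\bfE_j(\bfx)\bfY$ is computable from
$(\bfx,\bfY)$. Where $h_j\ne0$, the fibration $\chi_j(\bfx)$ differs from
the canonical one by an automorphism, since $R$ is unambiguous. As
$\varepsilon$ is invariant, $\bfE_j(\bfx)=\bfE$ there. Choose a smooth
$g$ with $sg(s)=1$ for $s\ge1$, and put $h=Hg(H)$. Then
\begin{equation}\label{eq:patch}
\beta_1(\bfx,\bfY)=h(\bfx)\,\omega(\bfE\bfY)
=g(H)\sum_jh_j(\bfx)\,\omega(\bfE_j(\bfx)\bfY)
\end{equation}
is computable. The function $h$ has compact support and equals $1$ near
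$\mathcal C$.

\emph{The new layer.} Let $\zeta$ generate $\mathcal R$ for states with
$d+k$ columns, and consider
\begin{equation}\label{eq:layer}
\begin{aligned}
\dot\bfx&=-\bfx+\beta(\bfx),\\
\dot\bfY&=-\bfY+\beta_1(\bfx,\bfY),\\
\dot\bfu&=-\bfu+\zeta\bigl(\beta(\bfx),\beta_1(\bfx,\bfY)\bigr).
\end{aligned}
\end{equation}
This has the form (\ref{eq:aux}), with a tame map taking its values in
$\sM_{R'}$. The second equation is a bounded variant of Oja's subspace
rule~\cite{Oja}. With $\bfZ=\bfE\bfY$, the difference $\bfY-\bfZ$ decays
like $e^{-t}$, and
\[
\dot\bfZ=\bfZ\bigl(-\bfI+2h(\bfx)(\bfI+\bfZ^\top\Pi\bfZ)^{-1}\bigr).
\]
Hence the rank of $\bfZ$ is constant in time. For almost every initial
state it equals $k$, and $\bfx$ tends to a point of $\mathcal C$. From
some time on $h=1$. The singular vectors of $\Pi^{1/2}\bfZ$ then stay
fixed, while each singular value obeys $\dot s=s(1-s^2)/(1+s^2)$ and
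tends to $1$. So the trajectory tends to a point of the compact set of
equilibria
\[
\mathcal C'=\{(\bfx,\bfY,\zeta(\bfx,\bfY)):\ \bfx\in\mathcal C,\
\bfE\bfY=\bfY,\ \bfY^\top\Pi\bfY=\bfI\}.
\]
At such a point, the columns of $\bfx$ and $\ones$ generate the algebra
$\Delta_R$, and the columns of $\bfY$ span $\mathrm{range}\,\bfE$. The
values of the elements of $\mathcal R$ at $(\bfx,\bfY)$ therefore fill
$\Delta_{R'}$. They are polynomials in the columns of $\zeta(\bfx,\bfY)$,
so the point has pattern exactly $R'$. Thus $R'$ is reached.

\emph{Conclusion.} After fewer than $n$ steps we reach a trap
$\widehat P$. The corresponding $\beta$ has values in
$\sM_{\widehat P}\subset\sM_P$, and corollary~\ref{co:transfer} gives the
required diffusive system. If $R$ is any trap, theorem~\ref{th:trap}
gives a nonempty open set of initial states from which this system
converges to $\sM_R$. Some of them lead to an equilibrium of pattern
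$\widehat P$. Hence $\Delta_{\widehat P}\subset\Delta_R$, and
$\widehat P$ is the coarsest trap.\ $\Box$

\medskip
By theorem~\ref{th:trap}, no finer pattern can replace $\widehat P$ in
theorem~\ref{th:hier}. The two theorems together give the second
characterization.

\begin{coro}\label{co:main}
  Let $P$ be a balanced partition of a strongly connected network. There
  is a dissipative admissible system which converges globally
  exponentially to $\sM_P$, and in which no two groups merge for almost
  every initial state, if and only if $P$ has no trap other than itself.
  The system can then be chosen diffusive.
\end{coro}

\textbf{Remark :} The groups need not be at rest. Suppose
$\widehat P=P$, and let $\dot\bfy=-\bfy+\gamma(\bfy)$ be any system on
the states of $\sN/P$, where $\gamma$ is smooth, bounded with its first
two derivatives, and commutes with the automorphisms of $\sN/P$. Let
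$\Lambda_\Psi=(\Psi^\top\Pi\Psi)^{-1}\Psi^\top\Pi$ take group averages.
Then $\Psi\gamma(\Lambda_\Psi\bfY)$ does not depend on the fibration
$\Psi$. As in (\ref{eq:patch}), we may append the layer
$\dot\bfY=-\bfY+h(\bfx)\Phi\gamma(\Lambda_\Phi\bfY)$. Once $h=1$, its
group averages obey the prescribed system. If $\sN/P$ has no nontrivial
automorphism, each group can thus be given its own rhythm.


\section{Examples}

The networks below have one type of connection, with matrix $\bfA$, and
all their elements have equally many inputs.

\subsection{Regimes with two groups}

Let $P$ have two groups, and let $\theta$ be the eigenvalue of $\bfA$ on
$\Delta_P/\R\ones$. The only strictly coarser partition is complete
synchrony. It is a trap exactly when $\theta$ also occurs on
$\R^n/\Delta_P$. So the condition of corollary~\ref{co:main} is that
$\theta$ be an algebraically simple eigenvalue of $\bfA$.

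The bidirectional ring of four identical elements has three balanced
pairings, like the first example in section 3.3 of~\cite{PS}. The pairing
$13|24$ has the simple eigenvalue $-2$, so it is attainable in the
strongest sense. The pairings $12|34$ and $14|23$ have isomorphic
quotients. A rotation exchanges them, so global convergence to either
one already implies complete synchrony.

\subsection{The price of an exponential rate}

Take the complement of the disjoint union of a square and two triangles.
This is a simple undirected graph with ten elements, each of degree
seven. Let $P$ separate the square from the triangles. Its quotient
matrix is $\bigl(\begin{smallmatrix}1&6\\4&3\end{smallmatrix}\bigr)$, with
$\theta=-3$.

By counting edges, any partition with this quotient has groups of sizes
four and six, completely joined to each other. Each group is therefore a
union of the deleted cycles, and $P$ is unambiguous. But the difference
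of the indicators of the two triangles is a second eigenvector for $-3$.
Thus (c) and (d) of theorem~\ref{th:unamb} are each possible, while no
dissipative admissible system combines them. Whenever convergence to
$\sM_P$ is globally exponential in such a system, a nonempty open set of
initial states leads to complete synchrony.

\subsection{Obstructions without symmetry}

Let every element receive $w_j\ge1$ connections from element $j$. Every
partition is balanced, and two quotients are isomorphic exactly when
their groups have the same total weights. For $w=(1,2,3,4)$ the network
has no nontrivial automorphism. Yet $3|124$ and $12|34$ have the same
quotient, so neither satisfies (b).

More generally, given weights $w_1,\dots,w_k$ and an integer $b$ with
$0<b<\sum w_j$, add an element of weight $b$. The partition separating
it from all the others is ambiguous exactly when some of the $w_j$ sum to
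$b$. This is the subset sum problem, and in any network ambiguity is
certified by a fibration. Deciding the conditions of
theorem~\ref{th:unamb} is therefore coNP-complete when multiplicities are
written in binary.

\subsection{A regime beyond the constant-metric test}

Let
\[
\bfA=\begin{pmatrix}0&0&1&1\\0&0&1&1\\1&0&1&0\\0&1&1&0\end{pmatrix},
\qquad P=12|3|4 .
\]
The space $\R^4/\Delta_P$ is a line on which $\bfA$ acts as $0$. The
strictly coarser balanced partitions are $1234$, $124|3$ and $12|34$. For
the first two, $\bfA$ has the eigenvalue $-1$ on $\Delta_P/\Delta_R$. For
the third, the indicator matrix of $\{3,4\}$ acts as $1$ on
$\Delta_P/\Delta_R$ and as $0$ on $\R^4/\Delta_P$, and the quotient
$\bigl(\begin{smallmatrix}0&2\\1&1\end{smallmatrix}\bigr)$ has no
nontrivial automorphism. None of the three is a trap, so
corollary~\ref{co:main} applies.

On the other hand, for any admissible system the projected Jacobian at a
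point of $\sM_P$ is $\partial_1f(\bfx_1;\bfx_3,\bfx_4)$, the derivative
with respect to the element's own state. If the test of
\cite[corollary 1]{PS} holds in some constant metric, then
$\dot\bfy=f(\bfy;\bfx_1(t),\bfx_3(t))$ is contracting for all inputs. On
$\sM_P$, both $\bfx_3$ and $\bfx_4$ solve this equation, so they merge.
This regime can be globally exponentially stable, but that test applies
only to systems in which it collapses.

\medskip
Strong connectivity was used to let every element compute an average
over the whole network. We have not treated networks without this
property, nor determined the smallest dimension of the elements that the
constructions require.


\begin{thebibliography}{00}

\bibitem{ADGL} M. Aguiar, A. Dias, M. Golubitsky, M. Leite. Bifurcations
  from Regular Quotient Networks : a First Insight. \emph{Physica D},
  \textbf{238}:137--155, 2009.

\bibitem{ADDL} Z. Aminzare, B. Dey, E. Davison, N. Leonard. Cluster
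  Synchronization of Diffusively Coupled Nonlinear Systems : a
  Contraction-Based Approach. \emph{J. Nonlinear Sci.},
  \textbf{30}:2235--2257, 2020.

\bibitem{BBH} V. Belykh, I. Belykh, M. Hasler. Hierarchy and Stability of
  Partially Synchronous Oscillations of Diffusively Coupled Dynamical
  Systems. \emph{Phys. Rev. E}, \textbf{62}:6332--6345, 2000.

\bibitem{BV1} P. Boldi, S. Vigna. Fibrations of Graphs. \emph{Discrete
  Math.}, \textbf{243}:21--66, 2002.

\bibitem{BV2} P. Boldi, S. Vigna. Universal Dynamic Synchronous
  Self-Stabilization. \emph{Distributed Computing}, \textbf{15}:137--153,
  2002.

\bibitem{DL} L. DeVille, E. Lerman. Modular Dynamical Systems on
  Networks. \emph{J. Eur. Math. Soc.}, \textbf{17}:2977--3013, 2015.

\bibitem{Fenichel} N. Fenichel. Asymptotic Stability with Rate
  Conditions. \emph{Indiana Univ. Math. J.}, \textbf{23}:1109--1137, 1974.

\bibitem{Gilmer} J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, G. Dahl.
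  Neural Message Passing for Quantum Chemistry. \emph{Proc. ICML}, 2017.

\bibitem{GS} M. Golubitsky, I. Stewart. \emph{Dynamics and Bifurcation in
  Networks}. SIAM, 2023.

\bibitem{GST} M. Golubitsky, I. Stewart, A. T\"or\"ok. Patterns of
  Synchrony in Coupled Cell Networks with Multiple Arrows. \emph{SIAM J.
  Appl. Dyn. Syst.}, \textbf{4}:78--100, 2005.

\bibitem{Lodi} M. Lodi, F. Sorrentino, M. Storace. One-Way Dependent
  Clusters and Stability of Cluster Synchronization in Directed Networks.
  \emph{Nature Communications}, \textbf{12}:4073, 2021.

\bibitem{LLC} W. Lu, B. Liu, T. Chen. Cluster Synchronization in Networks
  of Coupled Nonidentical Dynamical Systems. \emph{Chaos},
  \textbf{20}:013120, 2010.

\bibitem{NRS} E. Nijholt, B. Rink, S. Schwenker. Quiver Representations
  and Dimension Reduction in Dynamical Systems. \emph{SIAM J. Appl. Dyn.
  Syst.}, \textbf{19}:2428--2468, 2020.

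\bibitem{Oja} E. Oja. Neural Networks, Principal Components, and
  Subspaces. \emph{Int. J. Neural Systems}, \textbf{1}:61--68, 1989.

\bibitem{Pecora} L. Pecora, F. Sorrentino, A. Hagerstrom, T. Murphy,
  R. Roy. Cluster Synchronization and Isolated Desynchronization in
  Complex Networks with Symmetries. \emph{Nature Communications},
  \textbf{5}:4079, 2014.

\bibitem{PS} Q.-C. Pham, J.-J. Slotine. Stable Concurrent Synchronization
  in Dynamic System Networks. \emph{Neural Networks}, \textbf{20}:62--77,
  2007. arXiv:q-bio/0510051.

\bibitem{PSN} A. Pogromsky, G. Santoboni, H. Nijmeijer. Partial
  Synchronization : from Symmetry towards Stability. \emph{Physica D},
  \textbf{172}:65--87, 2002.

\bibitem{RS} G. Russo, J.-J. Slotine. Symmetries, Stability, and Control
  in Nonlinear Systems and Networks. \emph{Phys. Rev. E},
  \textbf{84}:041929, 2011.

\bibitem{Schwarz} G. Schwarz. Smooth Functions Invariant under the Action
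  of a Compact Lie Group. \emph{Topology}, \textbf{14}:63--68, 1975.

\bibitem{Sorrentino} F. Sorrentino, L. Pecora, A. Hagerstrom, T. Murphy,
  R. Roy. Complete Characterization of the Stability of Cluster
  Synchronization in Complex Dynamical Networks. \emph{Science Advances},
  \textbf{2}:e1501737, 2016.

\bibitem{SGP} I. Stewart, M. Golubitsky, M. Pivato. Symmetry Groupoids
  and Patterns of Synchrony in Coupled Cell Networks. \emph{SIAM J. Appl.
  Dyn. Syst.}, \textbf{2}:609--646, 2003.

\bibitem{SH} S. Sundaram, C. Hadjicostis. Finite-Time Distributed
  Consensus in Graphs with Time-Invariant Topologies. \emph{Proc.
  American Control Conf.}, 2007.

\bibitem{Weyl} H. Weyl. \emph{The Classical Groups}. Princeton University
  Press, 1939.

\bibitem{WSA} P. Wieland, R. Sepulchre, F. Allg\"ower. An Internal Model
  Principle is Necessary and Sufficient for Linear Output
  Synchronization. \emph{Automatica}, \textbf{47}:1068--1074, 2011.

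\end{thebibliography}
\end{document}
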